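# Average reward and Blackwell optimality in revealing robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust partially observable Markov decision process (RPOMDP), an agent who cannot see the state faces adversarially chosen transition probabilities. Van Duijl showed that some mixture of finite-state controllers of a fixed size is average optimal among all such mixtures. Optimality among all policies and ε-Blackwell optimality were left open.

We settle both questions for dynamic sa-rectangular uncertainty when each state is revealed with positive probability, or lies in a class with an observable reset. We assume no ergodicity, and nothing about the shape or the supports of the uncertainty sets. The normalised discounted values converge, the minimax equality holds for the average reward, and a single policy is average optimal and ε-Blackwell optimal for every ε > 0. Randomised finite-state controllers come arbitrarily close to the optimum, while mixtures of deterministic ones need not. For POMDPs in this class, exact Blackwell optimal policies in the sense of Hordijk and Yushkevich exist for almost every reward function, but not for every one.

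## 1 Introduction

A Markov decision process (MDP) describes an agent whose actions earn rewards and steer a random state. In a partially observable MDP (POMDP), the agent only receives observations of that state. In a robust MDP (RMDP), an adversary called nature picks the transition probabilities from an uncertainty set. An RPOMDP has both features, so it is a game in which one player knows less than the other.

Discounted reward is well behaved in all of these models. Long-run criteria are more delicate, since an action may commit the agent forever. An agent who can always learn a little more before committing may have no average optimal policy. With an opponent, the discounted values need not even converge as the discount factor tends to 1 [10, 11].

Van Duijl [1, Theorem 5.4] obtains an average optimal policy by restricting the agent to mixtures of deterministic finite-state controllers (FSCs) with $k$ nodes. That thesis asks for a result that restricts the model instead, and identifies a minimax equality as the missing step. Table 1 places our answer among the known results.

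| Model | Long-run guarantee |
|---|---|
| RMDPs, compact and sa-rectangular | One policy is average optimal and ε-Blackwell optimal for all ε [2] |
| Strongly revealing POMDPs | The average value can be approximated [6] |
| Games with public signals and a Doeblin condition | A uniform value exists and is constant [7] |
| RPOMDPs | Average optimality among mixed FSCs of size $k$ [1] |
| Revealing sa-rectangular RPOMDPs | One policy is average optimal and ε-Blackwell optimal for all ε, among all policies (this paper) |

*Table 1: Long-run guarantees.*

### Contributions

Our main result, Theorem 5.1, gives an average optimal policy among all history-dependent randomised policies. It also gives the minimax equality for dynamic uncertainty. The value may depend on the initial state, and nature may switch transitions on and off. The theorem extends the existence result of [2] from full observation to an arbitrarily small chance of seeing the state.

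Unlike [1, Theorem 5.4], it needs a hypothesis on the model. We show that one state violating this hypothesis can destroy existence. We also show that the optimum over mixed FSCs can stay a fixed distance below the true optimum for every $k$.

We then extend the Blackwell theorem for POMDPs in [1] from a single reset belief to multichain revealing models, for almost every reward. We show that the exceptional rewards cannot be avoided. We also show that the theorem in [1] has to be read with a weaker definition of Blackwell optimality than the one stated there.

### Outline

Section 2 discusses earlier work, and Sections 3 and 4 fix notation and the model. Section 5 treats average optimality and Section 6 Blackwell optimality. Section 7 lists open questions and Section 8 concludes.

## 2 Related work

For RMDPs, the closest result is that of Grand-Clément, Petrik and Vieille [2] in Table 1. They also show that average optimal policies can fail to exist under s-rectangularity. With full observation and sa-rectangularity, finitely many deterministic stationary policies suffice. In our setting the agent must randomise, and there is no such finite set.

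For POMDPs, ε-Blackwell optimal policies always exist [3], and finite memory suffices for approximate average optimality [23]. Revealing POMDPs were studied for parity objectives in [4, 5]. Asadi, Chatterjee and Lurie [6] show that approximating their average value is EXPTIME-complete, in a model without an adversary.

For exact Blackwell optimality on infinite state spaces, Dekker and Hordijk [12] and Hordijk and Yushkevich [13] impose conditions under which the long-run behaviour depends continuously on the policy. Van Duijl applies [13] to POMDPs with a reset belief. Revealing POMDPs need not have this continuity.

RPOMDPs correspond to partially observable stochastic games [8, 9], and their average-reward threshold problem is undecidable [9]. Chatterjee, Lurie, Saona and Ziliotto [7] obtain a uniform value when both players have the same information and a Doeblin condition holds. Neither is assumed here.

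Several of our tools are borrowed:

- Lemma 5.2 is Shapley's argument [14].
- Oliu-Barton [15] proves convergence of discounted values in finite games by extracting a good strategy from a subsequence, as we do.
- Nature's counter in Lemma 5.7 adapts those of Blackwell and Ferguson [16] and Mertens and Neyman [17].
- Section 6 uses lexicographic maximisation [18, 12], a tightness argument in the spirit of [13], and a shortest-path argument in the spirit of [19].

The main new step is Lemma 5.4.

## 3 Preliminaries

We write $\Delta(X)$ for the set of probability distributions on $X$, $\mathbf e_x$ for the point mass at $x$, and $\|\cdot\|$ for the supremum norm.

We use two classical facts about zero-sum games [21]. By the *minimax theorem*, a game with compact metric strategy sets and a continuous payoff has a saddle point in mixed strategies. By *Kuhn's theorem*, a player with perfect recall can replace a mixture of policies by a single policy that induces the same law of play against every opponent.

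## 4 The Model

### 4.1 Robust POMDPs

An RPOMDP is a tuple $(S,A,\mathcal U,r,Z,O,s_0)$. The sets $S$, $A$ and $Z$ of states, actions and observations are finite, and $O:S\to\Delta(Z)$ is the observation function. Outside the examples we rescale the reward so that $r:S\times A\to[0,1]$. The uncertainty set is *sa-rectangular*: $\mathcal U=\prod_{s,a}\mathcal U_{sa}$, with arbitrary nonempty sets $\mathcal U_{sa}\subseteq\Delta(S)$.

The initial state is known. At time $t$, the agent draws $a_t$ according to a policy $\pi:(A\times Z)^*\to\Delta(A)$ and earns the unobserved reward $r_t=r(s_t,a_t)$. Nature sees the full history $(s_0,a_0,s_1,z_1,\dots,s_t,z_t,a_t)$ and chooses $p_t\in\mathcal U_{s_ta_t}$, possibly at random. Then $s_{t+1}\sim p_t$ and $z_{t+1}\sim O(s_{t+1})$. This is *dynamic* uncertainty.

Only the conditional mean of $p_t$ matters, so a nature policy $\theta$ is a map from full histories to the convex hulls of the sets $\mathcal U_{sa}$. We write $\Pi$ and $\Theta$ for the two policy sets. Conditionally on a full history, the remainder of a policy pair is again a policy pair.

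We may take the convex hulls to be closed. Indeed, moving each $p_t$ by at most $\varepsilon2^{-t-1}$ in total variation moves the law of the play by at most $\varepsilon$, for every $\pi$. Hence $\Pi$ and $\Theta$ are compact metrisable spaces under pointwise convergence.

A *randomised FSC* has finitely many memory nodes, a randomised action mapping and a deterministic memory update. A *mixed FSC*, as in [1], draws one deterministic FSC with $k$ nodes at the start.

### 4.2 Reward measures

For a given initial state $s$, put

$$R_T(\pi,\theta)=\mathbb E\sum_{t<T}r_t,\qquad R_{\rm avg}(\pi,\theta)=\liminf_{T\to\infty}\frac{R_T(\pi,\theta)}T,\qquad R_\gamma(\pi,\theta)=\mathbb E\sum_{t\ge0}\gamma^tr_t,$$

and let $V_\gamma(s)=\sup_\pi\inf_\theta R_\gamma(\pi,\theta)$.

A policy is *average optimal* if it maximises $\inf_\theta R_{\rm avg}(\pi,\theta)$ over $\Pi$. It is *ε-Blackwell optimal* if $(1-\gamma)\inf_\theta R_\gamma(\pi,\theta)\ge(1-\gamma)V_\gamma(s_0)-\varepsilon$ for all $\gamma$ close to 1.

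### 4.3 Revealing observations

An observation $z$ *reveals* $s$ if $s$ is the only state with $O(s,z)>0$. A state is *revealable* if some observation reveals it.

A set $C\subseteq S$ is a *reset class* if no transition leaves $C$ and it contains a *reset state* $u$. This means that, for some $N$ and $\delta>0$, the state $u$ is revealed within $N$ steps with probability at least $\delta$, from every state of $C$ and under all policies.

**Assumption R.** *Every state is revealable or belongs to a reset class.*

This covers strongly revealing models, in which every state is revealable. It also covers the observable resets of [1, Section 6.1.1], where $C=S$. We fix $N$ and $\delta$ that work for all reset classes, with $\delta$ so small that each revealable state is revealed with probability at least $\delta$ whenever it is entered.

Let $\tau\ge1$ be the first time of a revealing observation. Considering the two possibilities for $s_1$ gives $\Pr(\tau\le N+1)\ge\delta$. So there are constants $c$, $L$ and $\rho<1$ such that, for all initial states and policies,

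$$\Pr(\tau>n)\le c\rho^n,\qquad \mathbb E\tau\le L.\tag{1}$$

In particular, if $X$ is a function of the play up to time $\tau$ and $X/\tau$ is bounded, then $\mathbb E_{s,\pi,\theta}X$ is continuous in $(\pi,\theta)$.

Revelations cut the play into *rounds*. A policy that is used for only one round is called a *plan*. A family of plans $(\sigma^s)_{s\in S}$ defines a *restart policy*, which uses $\sigma^s$ in each round that begins in $s$.

## 5 Average reward optimality in RPOMDPs

**Theorem 5.1.** *Consider an RPOMDP with dynamic sa-rectangular uncertainty that satisfies Assumption R. Then $g(s)=\lim_{\gamma\to1}(1-\gamma)V_\gamma(s)$ exists for every $s$, and the following hold.*

*(a) There is a restart policy $\pi^*$ such that, for every $\varepsilon>0$ and some constant $C_\varepsilon$,*
$$R_T(\pi^*,\theta)\ge T\,(g(s_0)-\varepsilon)-C_\varepsilon\qquad\text{for all }T\text{ and }\theta.\tag{2}$$

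*(b) The policy $\pi^*$ is average optimal, and*
$$\max_{\pi\in\Pi}\inf_{\theta\in\Theta}R_{\rm avg}(\pi,\theta)=\inf_{\theta\in\Theta}\sup_{\pi\in\Pi}R_{\rm avg}(\pi,\theta)=g(s_0).$$

*(c) For every $\varepsilon>0$, some randomised FSC satisfies (2) for that $\varepsilon$.*

We obtain $\pi^*$ as a limit of discount optimal policies. In general games such limits can be bad, because actions whose probability vanishes in the limit may be essential [16]. Here such an action, taken in a hidden state $u$, guarantees no more than the agent could get by knowing $u$. And if $u$ is much better than the starting state, the agent has a non-vanishing chance of finding this out.

We begin with helper lemmas that make this precise. We then prove the theorem and examine its limits.

### 5.1 Helper lemmas

For a stopping time $\eta$, write $Y_\gamma(\eta)=\sum_{t<\eta}\gamma^tr_t+\gamma^\eta V_\gamma(s_\eta)$.

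**Lemma 5.2.** *For all $\gamma$ and $s$ there are plans $\sigma_\gamma^s$ and $\theta_\gamma^s$ such that, for all plans $\sigma$ and $\theta$,*
$$\mathbb E_{s,\sigma,\theta^s_\gamma}Y_\gamma(\tau)\le V_\gamma(s)\le\mathbb E_{s,\sigma^s_\gamma,\theta}Y_\gamma(\tau).\tag{3}$$
*If $s$ lies in a reset class with reset state $u$, then $|V_\gamma(s)-V_\gamma(u)|\le N/\delta$.*

*Proof.* For $V\in\mathbb R^S$, consider the one-round game from $s$ with payoff $\mathbb E[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau V(s_\tau)]$. By Section 3, it has a saddle point in plans. The map from $V$ to the vector of values is a $\gamma$-contraction. At its fixed point, iterating the saddle-point inequalities shows that both restart policies guarantee that fixed point in the discounted game. The fixed point is therefore $V_\gamma$, which gives (3).

Now let both players use these restart policies, and let $\kappa$ be the first time $u$ is revealed. Then $\mathbb E\kappa\le N/\delta$, and
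$$V_\gamma(s)-V_\gamma(u)=\mathbb E\sum_{t<\kappa}\gamma^t\big(r_t-(1-\gamma)V_\gamma(u)\big).$$
Each summand has absolute value at most 1. ∎

The second inequality in (3) survives stopping in the middle of a round, even after the agent's current action has been seen.

**Lemma 5.3.** *Let $\eta\le\tau$ be a stopping time such that $\{\eta=t\}$ is determined by the full history up to and including $a_t$. Then $V_\gamma(s)\le\mathbb E_{s,\sigma_\gamma^s,\theta}Y_\gamma(\eta)$ for every $\theta$.*

*Proof.* Let nature follow $\theta$ before time $\eta$. If $\eta<\tau$, let it start the plan $\theta_\gamma^{s_\eta}$ at time $\eta$. Given the history through $a_\eta$, the agent's remaining behaviour is a plan with first action $a_\eta$. By the first inequality of (3) at $s_\eta$, the conditional expectation of $Y_\gamma(\tau)$ is at most $Y_\gamma(\eta)$. Now apply the second inequality of (3) at $s$ to this nature plan. ∎

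Take any sequence $\gamma_k\to1$ and write $V_k=V_{\gamma_k}$. After passing to a subsequence, the following limits exist for all $s,u\in S$:
$$\sigma^s=\lim_k\sigma^s_{\gamma_k},\qquad g(s)=\lim_k(1-\gamma_k)V_k(s),\qquad d(u,s)=\lim_k\big(V_k(u)-V_k(s)\big)\in[-\infty,\infty].$$
For now, $g$ denotes this subsequential limit. Let $\pi^*$ be the restart policy of $(\sigma^s)_s$.

Finiteness of $d(u,s)$ is an equivalence relation. We call its classes *tiers*, and order them as $S_1,\dots,S_\ell$ so that $d(u,s)=+\infty$ when $u$ is in a higher tier than $s$. The function $g$ is constant on each tier. By Lemma 5.2, each reset class lies within one tier.

**Lemma 5.4.** *Fix $s$ and $\theta$. Suppose that under $(\sigma^s,\theta)$ the round has probability zero of ending in a higher tier than that of $s$. Then it almost surely ends in the tier of $s$, and*
$$\mathbb E_{s,\sigma^s,\theta}\Big[\sum_{t<\tau}(r_t-g(s))+d(s_\tau,s)\Big]\ge0.$$

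*Proof.* First, under $(\sigma^s,\theta)$, almost surely no state $u$ of a higher tier is visited up to time $\tau$. If such a $u$ were revealable, the round would end in $u$ with positive probability. If it belonged to a reset class, the round would end in that class, and hence in the tier of $u$.

Let $\eta$ be the first time $t<\tau$ at which the chosen action $a_t$ has probability zero under $\sigma^s$, given the observed history. Put $\eta=\tau$ if there is no such time. Write $\mathbb E_k$ for expectation under $(\sigma^s_{\gamma_k},\theta)$. Lemma 5.3 gives $\mathbb E_kX_k\ge0$, where
$$X_k=Y_{\gamma_k}(\eta)-V_k(s)=\sum_{t<\eta}\gamma_k^t\big(r_t-(1-\gamma_k)V_k(s)\big)+\gamma_k^\eta\big(V_k(s_\eta)-V_k(s)\big).$$

Suppose a history through $(s_\eta,z_\eta)$ has positive probability under $(\sigma^s_{\gamma_k},\theta)$. By the definition of $\eta$, it also has positive probability under $(\sigma^s,\theta)$. So $s_\eta$ is not in a higher tier, and $X_k\le\eta+M$ almost surely, with $M$ independent of $k$.

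There are countably many stopped histories. The probability of each converges to its probability under $(\sigma^s,\theta)$, where $\eta=\tau$ almost surely. Also $\mathbb E_k\eta\to\mathbb E_{s,\sigma^s,\theta}\,\tau$ by (1). Fatou's lemma applied to $\eta+M-X_k\ge0$ gives
$$0\le\limsup_k\mathbb E_kX_k\le\mathbb E_{s,\sigma^s,\theta}\Big[\sum_{t<\tau}(r_t-g(s))+d(s_\tau,s)\Big].$$
In particular, $d(s_\tau,s)>-\infty$ almost surely. ∎

We next replace the infinite gaps between tiers by large finite ones.

**Lemma 5.5.** *For every $\varepsilon>0$ there is $H\in\mathbb R^S$ such that, for all $s$ and $\theta$,*
$$g(s)\le\mathbb E_{s,\sigma^s,\theta}\,g(s_\tau),\qquad H(s)\le\mathbb E_{s,\sigma^s,\theta}\Big[\sum_{t<\tau}(r_t-g(s_\tau))+H(s_\tau)\Big]+\varepsilon.$$

*Proof.* For the first inequality, multiply the second inequality of (3) by $1-\gamma_k$ and pass to the limit using (1).

Within each tier we require $H(u)-H(s)=d(u,s)$. This leaves one additive constant per tier, and we choose these constants from the bottom up. Suppose $H$ is defined on $S_{\le j}=S_1\cup\dots\cup S_j$. For $s\in S_j$ put
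$$f_s(\theta)=\mathbb E_{s,\sigma^s,\theta}\Big[\sum_{t<\tau}(r_t-g(s_\tau))+\mathbf 1\{s_\tau\in S_{\le j}\}\big(H(s_\tau)-H(s)\big)\Big],$$
and let $q_s(\theta)=\Pr_{s,\sigma^s,\theta}(s_\tau\notin S_{\le j})$.

Both functions are continuous on the compact set $\Theta$. By Lemma 5.4, $f_s\ge0$ wherever $q_s=0$. So $q_s$ is bounded away from zero on the compact set $\{f_s\le-\varepsilon\}$. Hence some $M_j\ge0$ satisfies $f_s+M_jq_s\ge-\varepsilon$ for all $s\in S_j$.

If $j<\ell$, choose the next constant so that $\min_{S_{j+1}}H\ge\max_{S_j}H+M_j$. At the end, $H(u)-H(s)\ge M_j$ whenever $s\in S_j$ and $u\notin S_{\le j}$. This gives the second inequality. ∎

**Lemma 5.6.** *Let $g\le\tilde g\le g+\varepsilon$. Suppose that a family of plans satisfies, for all $s$ and $\theta$,*
$$\tilde g(s)\le\mathbb E\,\tilde g(s_\tau),\qquad H(s)\le\mathbb E\Big[\sum_{t<\tau}(r_t-g(s_\tau))+H(s_\tau)\Big]+2\varepsilon.\tag{4}$$
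*Then its restart policy guarantees $R_T\ge T(g(s)-3\varepsilon)-2\|H\|-L$ from every state $s$.*

*Proof.* Let $u_t$ be the state at the first revelation after time $t$. The values of $\tilde g$ at the starts of successive rounds form a bounded submartingale. By optional stopping, $\mathbb Eg(u_t)\ge g(s)-\varepsilon$.

Let $\kappa$ be the first revelation time that is at least $T$. At most $T$ rounds start before time $T$. Summing the second inequality of (4) over these rounds gives
$$\mathbb E\sum_{t<\kappa}(r_t-g(u_t))\ge-2\|H\|-2\varepsilon T.$$
The terms with $t\ge T$ contribute at most $\mathbb E(\kappa-T)\le L$. ∎

### 5.2 Proving average optimality

*Proof of Theorem 5.1(a) and of convergence.* Lemmas 5.5 and 5.6, with $\tilde g=g$, give (2) from every initial state $s$. Since $R_\gamma=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}R_T$, it follows that
$$(1-\gamma)R_\gamma(\pi^*,\theta)\ge g(s)-\varepsilon-(1-\gamma)C_\varepsilon\qquad\text{for all }\gamma\text{ and }\theta.\tag{5}$$
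Hence $\liminf_{\gamma\to1}(1-\gamma)V_\gamma\ge g$. As $g$ was an arbitrary subsequential limit, $(1-\gamma)V_\gamma$ converges to $g$. ∎

The proof applies to every limit point of plans that satisfy (3). We now turn to nature.

**Lemma 5.7.** *For every $\varepsilon\in(0,1/3)$ there is $\theta\in\Theta$ with $R_{\rm avg}(\pi,\theta)\le g(s_0)+4\varepsilon$ for all $\pi\in\Pi$.*

*Proof. First step: one block.* Given $\alpha\in(0,1/2]$ and $T\ge1$, define $\gamma$ by $\gamma^T=1-\alpha$. Let nature use the restart policy of $(\theta^s_\gamma)_s$ until the first revelation time $\kappa\ge T$. By (3), $\mathbb EY_\gamma(\kappa)\le V_\gamma(s)$ against every $\pi$.

Put $m=\frac1T\sum_{t<T}r_t$. We have $(1-\gamma)\gamma^t\ge\alpha(1-\alpha)/T$ for $t<T$, and $\gamma^\kappa\ge1-\alpha-(1-\gamma)(\kappa-T)$. Therefore
$$\mathbb E[\alpha m+(1-\alpha)g(s_\kappa)]\le g(s)+\alpha^2+(1-\gamma)L+2\|(1-\gamma)V_\gamma-g\|.$$
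As $T\to\infty$, $\gamma\to1$ uniformly in $\alpha$. So for every $\underline\alpha>0$, all large $T$ satisfy
$$\mathbb Eg(s_\kappa)-g(s)\le\alpha\,\mathbb E[g(s_\kappa)-m]+2\alpha^2\qquad\text{for all }\alpha\in[\underline\alpha,1/2].\tag{6}$$

*Second step: a counter.* Put $M=1+4/\varepsilon$. Choose integers $T_j$ so that (6) holds with $\underline\alpha=(M+2j)^{-2}$, and so that $T_j\ge j\sum_{i<j}(T_i+L)$.

Nature plays consecutive blocks $j=0,1,\dots$ with parameters $T_j$ and $\alpha_j=x_j^{-2}$. Let $g_j$ be the value of $g$ at the start of block $j$, and let $m_j$ be the mean of its first $T_j$ rewards. The counter is defined by
$$x_0=M,\qquad x_{j+1}=\max(M,\,x_j+\xi_j),\qquad \xi_j=g_{j+1}-m_j+3\varepsilon\in[-1,2].$$
Since $x_j\le M+2j$, inequality (6) applies to each block. Write $\mathbb E_j$ for expectation given the history at the start of block $j$. As $2\alpha_j\le\varepsilon$,
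$$\mathbb E_j[g_{j+1}-g_j]\le\alpha_j\mathbb E_j\xi_j-2\varepsilon\alpha_j.$$
Moreover,
$$\frac1{x_{j+1}}-\frac1{x_j}\le-\alpha_j\xi_j+\frac{\alpha_j\xi_j^2}{x_j+\xi_j}\le-\alpha_j\xi_j+\varepsilon\alpha_j.$$
So the nonnegative process $g_j+1/x_j$ has drift at most $-\varepsilon\alpha_j$. This gives $\mathbb Eg_j\le g(s_0)+\varepsilon$ and $\sum_j\mathbb E\alpha_j<\infty$.

The truncation at $M$ adds at most 1 to the counter, and it does so only when $x_j<M+1$. Since $x_J\ge x_0$, we get $-\sum_{j<J}\xi_j\le(M+1)^2\sum_j\alpha_j$. Taking expectations gives
$$\frac1J\sum_{j<J}\mathbb Em_j\le g(s_0)+4\varepsilon+O(1/J).$$
Thus $\liminf_j\mathbb Em_j\le g(s_0)+4\varepsilon$.

For $j\ge1$, block $j$ has expected starting time at most $T_j/j$. Hence $R_{T_j}/T_j\le\mathbb Em_j+1/j$, which proves the lemma. ∎

*Proof of Theorem 5.1(b).* By (2) and Lemma 5.7,
$$g(s_0)\le\inf_\theta R_{\rm avg}(\pi^*,\theta)\le\sup_\pi\inf_\theta R_{\rm avg}\le\inf_\theta\sup_\pi R_{\rm avg}\le g(s_0).\qquad∎$$

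### 5.3 Finite-state controllers

Simply truncating $\sigma^s$ is unsafe, since nature can wait for the rare rounds in which the truncation matters. We instead replace continuation plans by plans from a finite list, with small *relative* error.

*Proof of Theorem 5.1(c).* Fix $\varepsilon\le1$ and take $H$ from Lemma 5.5. For a plan $\sigma$, define its deficit
$$D_\sigma(s)=g(s)-\min_\theta\mathbb E_{s,\sigma,\theta}\,g(s_\tau).$$
It is continuous in $\sigma$ and at most 1. It is nonnegative, as we see by multiplying the first inequality of (3) by $1-\gamma$ and letting $\gamma\to1$. By Lemma 5.5, $D_{\sigma^s}(s)=0$.

Fix $\beta\in(0,1)$. Each plan $\sigma$ has the open neighbourhood
$$\{\sigma':\ D_\sigma(s)<(1+\beta)D_{\sigma'}(s)\text{ whenever }D_\sigma(s)>0\}.$$
By compactness, there is a finite list of plans such that every $\sigma'$ has a listed substitute $\sigma$ with $D_\sigma\le(1+\beta)D_{\sigma'}$. Add all the plans $\sigma^s$ to the list. Choose $n$ so large that every positive deficit of a listed plan is at least $4c\rho^n$.

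The controller begins a round at $s$ with $\sigma^s$. At each of the times $n,2n,\dots$ before $\tau$, it replaces its continuation plan by the substitute. It stores one listed plan and a history shorter than $n$, so it is a randomised FSC. It agrees with $\sigma^s$ for $n$ steps, so by (1) the second inequality of (4) holds for large $n$. It remains to check the first.

Fix $s$ and $\theta$, and put $G_j=g(s_{\min(jn,\tau)})$. For $j\ge1$, let $X_j^-$ and $X_j$ be the deficits at $s_{jn}$ just before and just after the replacement. Set both to zero if $jn\ge\tau$, and put $X_0=0$. Write $\mathbb E_j$ for expectation given the history through $(s_{jn},z_{jn})$.

From time $jn$, nature could follow $\theta$ for $n$ steps and then respond optimally to the unreplaced plan. Hence
$$G_j-X_j\le\mathbb E_j[G_{j+1}-X^-_{j+1}].\tag{7}$$
The sum $W=\sum_{j\ge1}\mathbb EX_j^-$ is finite by (1). Summing (7) and using $X_j\le(1+\beta)X_j^-$ gives $g(s)-\mathbb Eg(s_\tau)\le\beta W$. To bound $W$, distinguish two cases.

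- If $X_j=0$, then (7) gives $\mathbb E_jX_{j+1}^-\le\mathbb E_j\mathbf 1\{G_{j+1}\ne G_j\}$.
- If $X_j>0$, then $\mathbb E_jX^-_{j+1}\le c\rho^n\le X_j/4\le X_j^-/2$.

So $W$ is at most twice the expected number of changes in the sequence $(g(s_t))_{t\le\tau}$.

At least half of these changes lead to a value other than $g(s)$. Each such change is the last one with conditional probability at least $\delta$, because the state just entered is revealable or lies in a reset class. If it is the last one, then $g(s_\tau)\ne g(s)$. With $p=\Pr(g(s_\tau)\ne g(s))$, we obtain $W\le4p/\delta$.

Let $\omega>0$ be a lower bound on the gaps between distinct values of $g$, and put $\tilde g=g+\varepsilon g^2$. Then
$$\mathbb E\tilde g(s_\tau)-\tilde g(s)=(1+2\varepsilon g(s))\,\mathbb E[g(s_\tau)-g(s)]+\varepsilon\,\mathbb E\big[(g(s_\tau)-g(s))^2\big]\ge\Big(\varepsilon\omega^2-\frac{12\beta}\delta\Big)p.$$
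This is nonnegative if $\beta$ was chosen small enough. Lemma 5.6 now gives (2) with $3\varepsilon$ in place of $\varepsilon$. ∎

### 5.4 Limits of the result

In both examples below, the play starts in a fully observed hub. From there nature moves to state $\mathsf L$ or state $\mathsf R$ with probabilities of its choice. Unspecified rewards are zero.

**Example 5.8 (mixed FSCs fall short).** Each of $\mathsf L$ and $\mathsf R$ is revealed with probability $1/2$, and otherwise emits a common blank observation. The agent guesses the state, earns 1 if correct, and returns to the hub. Uniform guessing after a blank and uniform play by nature show that $g=3/8$.

Against mixed FSCs of size $k$, let nature keep the finite list of deterministic controllers consistent with the play so far. It moves to the state that the first listed controller would not guess after a blank. Each correct guess after a blank removes a controller from the list, so the number of such guesses is bounded. The optimum over mixed FSCs is therefore at most $1/4$, for every $k$.

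**Example 5.9 (one exceptional state destroys existence).** We adapt a classical recursive game [20]. State $\mathsf L$ is revealed with probability $1/2$ and otherwise emits a blank, while $\mathsf R$ always emits a blank. There are two observed absorbing states: *win*, with reward 1, and *lose*. In $\mathsf R$, stopping wins and waiting returns to the hub. In $\mathsf L$, stopping loses and waiting wins. Only $\mathsf R$ violates Assumption R.

Stopping with probability $\beta>0$ after each blank, and waiting otherwise, guarantees $1-\beta$. So the value is 1.

Now let nature always choose $\mathsf R$. A policy that never stops there earns 0. If a policy stops with positive probability at some visit, nature can choose $\mathsf L$ at that visit instead, and the agent loses with positive probability. So no policy is average optimal.

## 6 Blackwell optimality

### 6.1 Blackwell optimality in POMDPs

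Let $\mathcal U$ be a singleton, and allow an initial belief $\mathbf b_0$. We work in the belief MDP on a countable set $\mathcal B\ni\mathbf b_0$ that is closed under updates. We write $\bar r$ for its reward, $P_a$ for its transition operators, and $V^\pi_\gamma$ for the discounted reward of $\pi$. The set $\Pi_{DB}=A^{\mathcal B}$ of deterministic belief-based policies is compact and metrisable.

There are two notions of exact Blackwell optimality:

- A policy is *strongly Blackwell optimal* if it is discount optimal on an interval $(\gamma_0,1)$.
- A policy $\pi^*$ is *pointwise Blackwell optimal* if, for each $\mathbf b\in\mathcal B$ and $\pi\in\Pi$, we have $V^{\pi^*}_\gamma(\mathbf b)\ge V^\pi_\gamma(\mathbf b)$ on an interval $(\gamma_0(\mathbf b,\pi),1)$.

Theorem 6.13 of [1] assumes that one belief is reached in one step with probability at least $\delta>0$, from every belief and under every action. We call this the *reset condition*. That theorem is stated with the strong notion, but the result it invokes [13] uses the pointwise one. The difference matters.

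**Example 6.1.** The states are $\star$ and the pairs $(y,m)\in\{0,1\}^2$. The initial state $\star$ behaves as $(1,0)$ and is always revealed. All other states emit a blank. There are two actions, $a$ and $a'$.

With probability $1/2$, the next state is $\star$. Otherwise $y$ is kept or set to 0 with equal probability, and $m$ becomes 1 if the action was $a'$ and 0 if not. Action $a$ pays $y-2m$, and action $a'$ pays $1-2m$. The reset condition holds.

Charge the penalty $2m$ to the action that caused it. Then $a'$ is worth $1-\gamma$, while $a$ is worth $2^{-n}$ after $n$ consecutive blanks. Actions have no other effect, and every $n$ occurs with positive probability. So a $\gamma$-optimal policy must choose $a'$ at some large $n$, and this choice is strictly suboptimal for discount factors closer to 1. No strongly Blackwell optimal policy exists.

We therefore use the pointwise notion.

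**Theorem 6.2.** *A POMDP has a pointwise Blackwell optimal policy in $\Pi_{DB}$ in each of the following cases:*

*(a) it satisfies the reset condition;*

*(b) it satisfies Assumption R, and $r\in\mathbb R^{S\times A}$ lies outside a Lebesgue null set determined by the transition and observation functions.*

Part (a) is the pointwise reading of the result in [1], and part (b) is new. We derive both from three conditions.

**(B1)** There is a finite set $F\subseteq\mathcal B$ whose first hitting time $\tau\ge1$ satisfies (1), for all initial beliefs and policies.

**(B2)** Some $\pi^0\in\Pi_{DB}$ is average optimal from every belief in $\mathcal B$.

By (B1), each $\pi\in\Pi_{DB}$ has finitely many recurrent classes. They are positive recurrent, each meets $F$, and the process enters one of them almost surely.

Let $g$ be the average reward of $\pi^0$. Then $P_ag\le g$ for every action $a$, and we call $a$ *conserving* at a belief where equality holds. On a recurrent class of any $\pi\in\Pi_{DB}$, the function $g$ is constant and the stationary mean of $\bar r-g$ is at most zero. We call the class *optimal* if this mean is zero.

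**(B3)** Some $F_0\subseteq F$ meets every optimal class, and no element of $F_0$ can be reached from another by conserving actions.

#### 6.1.1 Helper lemmas

Assume (B1)–(B3) throughout this subsection.

**Lemma 6.3.** *There is a bounded function $h$ such that $h(\mathbf b)\ge\bar r(\mathbf b,a)-g(\mathbf b)+P_ah(\mathbf b)$ whenever $a$ is conserving at $\mathbf b$.*

*Proof.* Let $U_\gamma$ be the optimal discounted value when only conserving actions are allowed, the reward is $\bar r-g$, and the process stops on $F_0$. The policy $\pi^0$ reaches $F_0$ in uniformly bounded expected time, so $U_\gamma$ is bounded below uniformly in $\gamma$.

Suppose it is not uniformly bounded above. By (B1), $U_{\gamma_n}(f)\to\infty$ for some $f\in F$ and $\gamma_n\to1$. Take optimal policies $\pi_n\in\Pi_{DB}$, and assume that $\pi_n\to\pi$. Their expected discounted times before stopping, starting from $f$, tend to infinity. Let $\mu_n$ be the corresponding discounted occupation measures, normalised to have mass 1.

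Only finitely many beliefs are reachable from $F$ within $j$ steps. By (B1), the other beliefs have $\mu_n$-mass $O(\rho^j)$, uniformly in $n$. So a subsequence of $(\mu_n)$ converges in total variation to some $\mu$.

In the balance equations for $\mu_n$, the normalised initial mass and stopped mass tend to zero. Hence $\mu$ is invariant for $\pi$. It vanishes on $F_0$, and it gives $\bar r-g$ a nonnegative mean. Some optimal class therefore avoids $F_0$, contrary to (B3).

Let $h$ be a pointwise limit point of $U_\gamma$ as $\gamma\to1$. It vanishes on $F_0$. Elsewhere it satisfies $h=\max_a(\bar r-g+P_ah)$, with the maximum taken over conserving actions.

Suppose the claimed inequality fails at some $f\in F_0$ for a conserving action $a$. Take a conserving policy that uses $a$ at $f$ and maximising actions outside $F_0$. A recurrent class of this policy that avoided $F_0$ would be optimal, so there is none. By (B3), $f$ is then recurrent and is the only element of $F_0$ in its class. On that class, $\bar r-g$ has positive mean, which is impossible. ∎

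We next expand discounted rewards in $\lambda=1-\gamma$. For $\pi\in\Pi_{DB}$ and $f\in F$, put
$$J_\pi(\mathbf b)=\mathbb E_{\mathbf b}\sum_{t<\tau}\gamma^tr_t,\qquad Q_\pi(\mathbf b,f)=\mathbb E_{\mathbf b}\big[\gamma^\tau\mathbf 1\{\mathbf b_\tau=f\}\big].$$
By (B1), these functions of $\gamma$ are analytic and uniformly bounded on a disc about 0 of radius greater than 1. For fixed $\mathbf b$, they are continuous in $\pi$, uniformly on that disc. With the superscript $F$ denoting restriction to $F$,
$$V^\pi_\gamma=J_\pi+Q_\pi(I-Q_\pi^F)^{-1}J_\pi^F.\tag{8}$$
Since $\lambda V^\pi_\gamma$ is bounded for real $\gamma<1$, we get an expansion $V_\gamma^\pi=\sum_{j\ge-1}\lambda^jy^\pi_j$, convergent in supremum norm for small $\lambda\ne0$. The coefficient $y^\pi_{-1}$ is the average reward of $\pi$.

**Lemma 6.4.** *There is $\pi^*\in\Pi_{DB}$ such that, for every pair $(\mathbf b,a)$, the Laurent series of*
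$$\Lambda_\gamma(\mathbf b,a)=\bar r(\mathbf b,a)+\gamma P_aV_\gamma^{\pi^*}(\mathbf b)-V_\gamma^{\pi^*}(\mathbf b)$$
*is zero or has a negative leading coefficient.*

*Proof.* Let $\Pi_{\rm opt}=\{\pi\in\Pi_{DB}:y^\pi_{-1}=g\}$. Such a policy is conserving, and all its recurrent classes are optimal. By (B3), it has exactly $|F_0|$ of them.

The number of recurrent classes equals the order of the zero of $\det(I-Q_\pi^F)$ at $\gamma=1$. Indeed, the matrix is block triangular, and its transient block is invertible at 1. In each recurrent block of $Q_\pi^F$, the Perron root is simple, equals 1 at $\gamma=1$, and has positive derivative there.

Let $\pi_n\to\pi$ within $\Pi_{\rm opt}$. By Hurwitz's theorem, for large $n$ the determinants have no zero other than 1 in a fixed small disc around 1. Cauchy's formula applied to (8) gives $y_j^{\pi_n}\to y_j^\pi$, pointwise and boundedly, for each $j$.

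The set $K=\{\pi\in\Pi_{\rm opt}:y_0^\pi\ge y_0^{\pi^0}\}$ is closed. To see this, let $\pi_n\in K$ tend to $\pi$. Summing the inequality of Lemma 6.3 along the play gives $y_0^{\pi_n}\le2\|h\|$. So a subsequence of $(y_0^{\pi_n})$ has a bounded pointwise limit $y$. The equations for the coefficients of orders $-1$ and $0$ pass to the limit:
$$g=P_\pi g,\qquad y=\bar r_\pi-g+P_\pi y.$$
They imply $\pi\in\Pi_{\rm opt}$, and continuity then gives $\pi\in K$.

Fix summable weights $w(\mathbf b)>0$. Maximise $\sum_{\mathbf b}w(\mathbf b)y^\pi_j(\mathbf b)$ over $K$ successively for $j=0,1,\dots$. This gives nested nonempty compact sets. Take $\pi^*$ in their intersection.

Suppose $\Lambda_\gamma(\mathbf b,a)$ has a positive leading coefficient. For all $\gamma$ near 1, switching to $a$ at $\mathbf b$ lowers the discounted reward nowhere and raises it at $\mathbf b$. The new policy lies in $K$ and is lexicographically better, a contradiction. ∎

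**Lemma 6.5.** *The policy $\pi^*$ of Lemma 6.4 is pointwise Blackwell optimal.*

*Proof.* Fix $\mathbf b\in\mathcal B$ and $\pi\in\Pi$. Telescoping gives
$$V^\pi_\gamma(\mathbf b)-V^{\pi^*}_\gamma(\mathbf b)=\mathbb E_{\mathbf b,\pi}\sum_t\gamma^t\Lambda_\gamma(\mathbf b_t,a_t).$$
Consider the belief-action pairs that occur with positive probability. If $\Lambda$ vanishes on all of them, we are done. Otherwise, let $j$ be the smallest order of a nonzero coefficient among them. For small $\lambda$, one pair contributes at most $-c_1\lambda^j$ to the sum, with $c_1>0$. All these pairs satisfy $\Lambda_\gamma\le c_2\lambda^{j+1}$, with a common constant $c_2>0$.

Let $\mathcal B_n$ be the finite set of beliefs reachable from $F\cup\{\mathbf b\}$ within $n$ steps. By (B1), $\Pr(\mathbf b_t\notin\mathcal B_n)\le c\rho^n$ for every $t$. On $\mathcal B_n$, we have $\Lambda_\gamma\le0$ for small $\lambda$. The sum is therefore at most $(c_2c\rho^n-c_1)\lambda^j$ for small $\lambda$, and this is negative once $n$ is large enough. ∎

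#### 6.1.2 Proving the conditions

*Proof of Theorem 6.2.* By Lemma 6.5, it suffices to verify (B1)–(B3).

(a) Let $F=F_0$ consist of the reset belief. Then (B1) and (B3) are immediate. Optimal discounted values differ from the value at the reset belief by at most $1/\delta$. On a countable belief space, such a uniform bound yields a stationary average optimal policy [22], which is (B2).

(b) Include every $\mathbf e_s$ in $\mathcal B$, and let $F=\{\mathbf e_u:u\text{ is revealable}\}$. Condition (B1) follows from (1).

For (B2), let $\pi^0$ be a limit of $\gamma_k$-optimal policies in $\Pi_{DB}$, where $\gamma_k\to1$. The plans they induce satisfy (3) and converge. By the proof of Theorem 5.1, $\pi^0$ earns $g(s)$ from $\mathbf e_s$. From a general belief $\mathbf b$, it earns the expected value of $g$ at the first revealed state. By (1), this is the limit of the normalised $\gamma_k$-optimal values at $\mathbf b$. That limit bounds the average reward of every policy, since a lower Cesàro limit never exceeds the lower Abel limit.

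For (B3), view $g(s)$ as a function of $r\in\mathbb R^{S\times A}$. It is a finite limit of convex functions, so it is convex. Hence, outside a null set of rewards, all the functions $g(s)$ are differentiable. Fix such an $r$.

Consider a policy that is average optimal from $\mathbf e_s$ and follows a member of $\Pi_{DB}$ from some fixed time on. Its long-run state-action frequencies $x$ exist. They satisfy $x\cdot r'\le g(s;r')$ for all $r'$, with equality at $r$. So $x$ is the gradient of $g(s)$ at $r$.

For revealable $u$ and $t\ge1$, we have
$$\delta\Pr(s_t=u)\le\Pr(\mathbf b_t=\mathbf e_u)\le\Pr(s_t=u).$$
Consequently, from a given $\mathbf e_s$, all such policies give positive frequency to the same elements of $F$.

Form $F_0$ by picking one element of $F$ from each recurrent class of $\pi^0$. An optimal class of any $\pi\in\Pi_{DB}$ contains some $\mathbf e_s\in F$, and both $\pi$ and $\pi^0$ are optimal from there. Since $\pi^0$ gives positive frequency to an element of $F_0$, so does $\pi$. Thus the class meets $F_0$.

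Finally, suppose conserving actions lead from $f\in F_0$ to another $f'\in F_0$ with positive probability. Using conserving actions for the required number of steps and then following $\pi^0$ is optimal from $f$. This gives $f'$ positive frequency, whereas $\pi^0$ gives it none, a contradiction. ∎

**Example 6.6 (the null set is needed).** A hidden sign, initially known, flips with probability $1/4$ and is revealed with probability $1/2$ at each step. Otherwise a blank is observed. The agent may guess the sign, earning the product of guess and sign minus $2/3$. It may also stop, earning 0 and moving to an observed absorbing state with reward 0. This POMDP has three states and is strongly revealing.

Let $n_t$ be the time since the sign was last known, and put $\varphi(n)=\frac43\,2^{-n}$. The best guess has conditional expected reward $2^{-n_t}-\frac23=\varphi(n_t)-\mathbb E_t\varphi(n_{t+1})$. Also $\mathbb E_t\varphi(n_{t+1})\ge\frac23$. So a policy with stopping time $\zeta\le\infty$ satisfies
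$$V^\pi_\gamma\le\tfrac43-\mathbb E\big[\gamma^\zeta\varphi(n_\zeta)+\tfrac23(1-\gamma^\zeta)\big],$$
where the first term in the expectation is zero if $\zeta=\infty$. The right side has a limit strictly below $4/3$.

Guessing optimally and stopping when $n_t$ first equals $n$ gives the limit $4/3-\varphi(n)$. Every policy is therefore beaten by another for all $\gamma$ near 1, and none is pointwise Blackwell optimal.

### 6.2 ε-Blackwell optimality in RPOMDPs

**Corollary 6.7.** *Under the hypotheses of Theorem 5.1, the policy $\pi^*$ of that theorem is ε-Blackwell optimal among all policies, for every $\varepsilon>0$. For each $\varepsilon>0$, some randomised FSC is also ε-Blackwell optimal.*

*Proof.* Any policy that satisfies (2) with $\varepsilon/2$ also satisfies (5) with $\varepsilon/2$. Combine this with $(1-\gamma)V_\gamma\to g$. ∎

By Examples 6.1 and 6.6, ε-Blackwell optimality cannot be replaced here by either exact notion, even without model uncertainty.

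## 7 Discussion

Our proofs use dynamic uncertainty in Lemmas 5.2 and 5.3, where nature changes its behaviour during the play. The static case, which is the setting of [1, Section 5.1], is not covered.

The agent's guarantee (2) holds for all large horizons. Nature's guarantee in Lemma 5.7 concerns only the lower limit, which is what $R_{\rm avg}$ requires. We have not shown that nature can hold the reward down at all large horizons, as a uniform value would require.

The controllers in Theorem 5.1(c) come from a compactness argument. It would be useful to bound their size for polytopic uncertainty, and to extend the algorithm of [6] to that setting.

## 8 Conclusion

An arbitrarily small chance of seeing the state restores the main existence results for sa-rectangular RMDPs under partial observation. One policy is average optimal and ε-Blackwell optimal for every ε, the minimax equality holds, and randomised finite memory approximates the optimum. Without model uncertainty, the same hypothesis gives pointwise Blackwell optimal policies for almost every reward.

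## References

[1] N. van Duijl. *Average reward and Blackwell optimality in Robust POMDPs*. Master's thesis, Radboud University Nijmegen, 2026.

[2] J. Grand-Clément, M. Petrik, and N. Vieille. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.

[3] D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30, 2002.

[4] M. Belly et al. Revelations: A decidable class of POMDPs with omega-regular objectives. arXiv:2412.12063.

[5] A. Asadi, K. Chatterjee, D. Lurie, and R. Saona. Revealing POMDPs: Qualitative and quantitative analysis for parity objectives. arXiv:2511.13134.

[6] A. Asadi, K. Chatterjee, and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.

[7] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

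[8] E. M. Bovy, M. Suilen, S. Junges, and N. Jansen. Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. arXiv:2405.04941.

[9] D. Latha, D. Reji, Đ. Žikelić, and S. Krishna. Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games. arXiv:2610.26568.

[10] B. Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim vₙ. *Annals of Probability*, 44, 2016.

[11] G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dynamic Games and Applications*, 3, 2013.

[12] R. Dekker and A. Hordijk. Recurrence conditions for average and Blackwell optimality in denumerable state Markov decision chains. *Mathematics of Operations Research*, 17, 1992.

[13] A. Hordijk and A. A. Yushkevich. Blackwell optimality in the class of all policies in Markov decision chains with a Borel state space and unbounded rewards. *Mathematical Methods of Operations Research*, 50, 1999.

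[14] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1953.

[15] M. Oliu-Barton. The asymptotic value in finite stochastic games. arXiv:1301.2450.

[16] D. Blackwell and T. S. Ferguson. The Big Match. *Annals of Mathematical Statistics*, 39, 1968.

[17] J.-F. Mertens and A. Neyman. Stochastic games. *International Journal of Game Theory*, 10, 1981.

[18] B. L. Miller and A. F. Veinott. Discrete dynamic programming with a small interest rate. *Annals of Mathematical Statistics*, 40, 1969.

[19] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16, 1991.

[20] H. Everett. Recursive games. In *Contributions to the Theory of Games III*. Princeton University Press, 1957.

[21] J.-F. Mertens, S. Sorin, and S. Zamir. *Repeated Games*. Cambridge University Press, 2015.

[22] E. Fernández-Gaucherand, A. Arapostathis, and S. I. Marcus. On the average cost optimality equation and the structure of optimal policies for partially observable Markov decision processes. *Annals of Operations Research*, 29, 1991.

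[23] K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. arXiv:1904.13360.
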